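# Supply Rates of Order Linear in the State Dimension Suffice for Stability Analysis of Analytic Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how many states the linear filter of a dynamic supply rate needs in order to certify feedback stability. Consider two real-analytic systems with $n$ states in total, one of which has no direct feedthrough. Their feedback interconnection is shown to be asymptotically stable if and only if they are strictly dissipative near the origin, with positive definite $C^1$ storage functions, with respect to complementary supply rates built from $4n+2$ first-order lags and a static nonlinear readout. The dissipation inequalities can be made to hold on any compact product set in the domain of attraction. Neither exponential stability nor observability is assumed, and almost every choice of lags works once they are made fast enough. Conversely, for every even $n\ge4$ there is a stable linear loop for which any linear time-invariant filter needs at least $n/2-1$ states, whatever the readout. The construction extends, on compact product sets, to analytic networks without algebraic loops on arbitrary graphs, to compact attractors, and to constant real parametric uncertainty.

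## 1. Introduction

Dissipativity theory [Willems, 1972; Hill and Moylan, 1976] proves stability of an interconnection by examining one component at a time. Each component satisfies a dissipation inequality, the supply rates cancel, and the storage functions add up to a Lyapunov function. The method is conservative with static supply rates, which has led to supply rates containing derivatives or filters [Willems and Trentelman, 1998; Chellaboina et al., 2005; Willems and Takaba, 2007; Seiler, 2015; Arcak et al., 2016; Scherer, 2022; Repášová and van Waarde, 2026]. These play the role of the multipliers in the theory of integral quadratic constraints (IQCs) [Megretski and Rantzer, 1997].

Khong, Chen and Lanzon [2025] gave a general nonlinear formulation. Their supply rate is any causal operator, it need not be quadratic, and the storage functions may depend on the states of auxiliary systems. They proved that dissipativity with respect to complementary supply rates of this kind is sufficient for feedback stability. This leaves open how large the dynamics of the supply rate must be. If the filter had to grow with the complexity of the nonlinearities, or as the stability margin shrinks, then no search over filters of a fixed size could be complete.

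The converse results known to us do not answer this question. Graph separation characterises input-output stability [Teel, 1996], but provides no finite-dimensional filter. Quadratic separators are lossless for linear time-invariant (LTI) loops [Iwasaki and Hara, 1998]. The converse passivity, small-gain and IQC theorems of [Khong and van der Schaft, 2018; Khong and Kao, 2021] fix the supply rate and assume stability against a whole class of systems. Jokić and Nakić [2019] obtain neutral static supply rates for acyclic LTI networks, assuming that an additive quadratic Lyapunov function exists.

In this paper we show that, for real-analytic systems without algebraic loops, the required order is controlled by the total state dimension $n$ alone. Every asymptotically stable loop of two such systems has a certificate whose filter consists of $4n+2$ first-order lags (Theorem 2). Linear growth in $n$ is unavoidable for LTI filters (Theorem 3). The upper bound is a case of a result for networks and compact attractors (Theorem 1), in which each storage function involves only the state of one subsystem and the lags on its own ports.

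The certificates hold on arbitrary compact product sets in the domain of attraction; Remark 1 shows that they cannot always be global. As in a converse Lyapunov theorem, the storage functions and the readout are constructed from the closed-loop flow, so the results do not provide an algorithm.

Section 2 defines supply rates of finite order. Section 3 contains the main results, and Section 4 specialises them. Section 5 relates them to IQC and observer theory. Section 6 gives an example, and Section 7 concludes.

*Notation.* The Euclidean norm is $|\cdot|$, the imaginary unit is $\mathrm j$, and $\operatorname{int}$ denotes the interior. "Almost every" refers to Lebesgue measure.

## 2. Dissipativity with Supply Rates of Finite Order

Consider a system $\Sigma$ given by $\dot x=f(x,u)$, $y=h(x,u)$.

**Definition 1 (Order of a supply rate).** A supply rate $\Xi$ *of order $k$* is a system
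$$\dot z=Az+B\begin{bmatrix}u\\y\end{bmatrix},\qquad \xi=\sigma(z,u,y),\qquad z\in\mathbb R^k, \tag{1}$$
with a continuous *readout* $\sigma$. It is *quadratic* if $\sigma$ is a quadratic form.

**Definition 2 (Strict dissipativity on a set).** The system $\Sigma$ is *strictly $\Xi$-dissipative on $K$* if there is a $C^1$ storage function $S(x,z)\ge0$ such that
$$\nabla_xS^\top f(x,u)+\nabla_zS^\top\Big(Az+B\begin{bmatrix}u\\y\end{bmatrix}\Big)\le-S+\sigma(z,u,y) \tag{2}$$
for all $x\in K$, all $z$ and $u$, and $y=h(x,u)$.

This is the exponential dissipativity of [Khong et al., 2025] with unit rate, restricted to $K$, and with the filter as auxiliary system. It does not entail exponential stability, since $S$ may be very flat. As (2) holds for every $z$, the filter can start at rest and needs no information about $x(0)$.

Following the same paper, $-\Xi\circ\Gamma$ denotes the complementary supply rate. For a system with input $u_2$ and output $y_2$, it is obtained by driving (1) with $(u,y)=(y_2,u_2)$ and changing the sign of $\xi$.

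### 2.1 An Example

The next example shows why the readout must be allowed to be non-quadratic.

**Example 1.** Let $\Sigma_1$ be $\dot x=-x-x^2-x^3+u_1$, $y_1=x$, and let $\Sigma_2$ be $y_2=u_2+u_2^2$. With $u_1=y_2$ and $u_2=y_1$, the closed loop is $\dot x=-x^3$.

Let $\Xi$ be quadratic with $A$ Hurwitz. At an equilibrium of the filter, $\xi$ is a quadratic form $Q$ in $(u,y)$. For small $a\neq0$, the pair $v=(a+a^2+a^3,\,a)$ is an equilibrium value of $(u_1,y_1)$, and $(1+a)v$ is a value of $(y_2,u_2)$. Strict dissipativity of $\Sigma_1$ with a positive definite storage function forces $Q(v)>0$. The complementary inequality for $\Sigma_2$ forces $(1+a)^2Q(v)\le0$. Hence no such supply rate certifies this stable loop, even locally.

## 3. Main Results on Feedback Stability

### 3.1 Problem Formulation and Preliminaries

Consider $N\ge2$ systems
$$\Sigma_i:\quad \dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i,u_i),\qquad u_i=(y_j)_{j\in\mathcal N_i}. \tag{3}$$
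Here $x_i\in\mathbb R^{n_i}$, $y_i\in\mathbb R^{p_i}$ and $\mathcal N_i\subset\{1,\dots,N\}\setminus\{i\}$. Static subsystems ($n_i=0$) are allowed, and $n=\sum_in_i$. The *feedback pair* $\Sigma_1\|\Sigma_2$ is the case $N=2$, $u_1=y_2$, $u_2=y_1$.

**Assumption 1.** All $f_i$ and $h_i$ are real analytic, and $h_i$ does not depend on $y_j$ for $j>i$.

The second condition says that, with a suitable numbering, there is no algebraic loop. The closed loop then has the form $\dot x=F(x)$, $y_i=H_i(x)$, with $F$ and $H=(H_i)$ analytic. Its flow is denoted by $\varphi_t$.

**Assumption 2.** The set $K=K_1\times\dots\times K_N$ is compact. The set $\mathcal A\subset K$ is nonempty and compact, with $\varphi_t(\mathcal A)=\mathcal A$ for $t\ge0$. Solutions starting in $K$ exist for all $t\geq0$ and converge to $\mathcal A$, uniformly over $K$.

If the origin is asymptotically stable, Assumption 2 holds with $\mathcal A=\{0\}$ for every compact product set that contains the origin and lies in its domain of attraction.

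Let $\Omega=\bigcup_{t\ge0}\varphi_t(K)$. This set is forward invariant and uniformly attracted to $\mathcal A$. It is compact because $\mathcal A\subset K$.

Each output is passed through $2n+1$ first-order lags:
$$\delta\tau_{i\ell}\,\dot\zeta_{i\ell}=-\zeta_{i\ell}+b_{i\ell}^\top y_i,\qquad \ell=1,\dots,2n+1, \tag{4}$$
where $\tau_{i\ell}>0$, $b_{i\ell}\in\mathbb R^{p_i}$ and $\delta\in(0,1]$. In matrix form, $\delta\dot\zeta_i=\Lambda_i(B_iy_i-\zeta_i)$ with $\Lambda_i=\operatorname{diag}(1/\tau_{i\ell})$.

The filter state available to $\Sigma_i$ is $z_i=(\zeta_i,(\zeta_j)_{j\in\mathcal N_i})$. It is driven by $(u_i,y_i)$ only. We write $\chi_i=(x_i,z_i)$ and $\zeta=(\zeta_1,\dots,\zeta_N)$.

A dot on a function of $(x,\zeta)$ denotes its derivative along the closed loop together with (4). The letter $C$ denotes constants that may change from line to line. They may depend on the systems, on $K$ and on $(\tau,b)$, but not on $\delta$.

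### 3.2 Steady-State Response of the Lags

The first lemma shows that the lags determine the closed-loop outputs. It also shows that $\zeta_i$ is insensitive to the other subsystems, except through direct feedthrough.

**Lemma 1.** *Let Assumptions 1 and 2 hold. For almost every $(\tau,b)$ and all sufficiently small $\delta$, there are Lipschitz maps $T_i:\Omega\to\mathbb R^{2n+1}$ with the following properties, where $x,\hat x\in\Omega$ and $\Delta T_j=T_j(x)-T_j(\hat x)$.*

*(a) The function $\zeta_i(t)=T_i(\varphi_t(x))$ solves (4) with $y_i(t)=H_i(\varphi_t(x))$.*

*(b) $|H_i(x)-H_i(\hat x)|\le C|\Delta T_i|$.*

*(c) $\displaystyle|\Delta T_i|\le C\Big(|x_i-\hat x_i|+\sum_{j\in\mathcal N_i,\,j<i}|\Delta T_j|+\delta\sum_{j\in\mathcal N_i}|\Delta T_j|\Big)$.*

*The exceptional set of $(\tau,b)$ can be taken independent of $K$.*

**Proof.** *Step 1: construction.* Let $H_i^{(m)}$ be the $m$th Lie derivative of $H_i$ along $F$, and put $\Delta_i^m=H_i^{(m)}(x)-H_i^{(m)}(\hat x)$.

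The ring of analytic germs at a point of $\mathbb R^{2n}$ is Noetherian. Hence, near each point and for some $r\ge1$, the entries of $\Delta_i^r$ are combinations, with analytic coefficients, of the entries of $\Delta_i^0,\dots,\Delta_i^{r-1}$. Differentiating along $(F(x),F(\hat x))$ gives the same property for every larger $r$ on the same neighbourhood. By compactness there is one $r$ such that
$$|\Delta_i^r|\le C\sum_{m<r}|\Delta_i^m|\qquad\text{on }\Omega\times\Omega,\text{ for all }i.$$
Thus $H_i^{(r)}=\psi_i(H_i^{(0)},\dots,H_i^{(r-1)})$ on $\Omega$ for a Lipschitz map $\psi_i$. We extend $\psi_i$ to a globally Lipschitz map.

Let $Y_i(t,x)$, $t\in\mathbb R$, solve $Y^{(r)}=\psi_i(Y,\dots,Y^{(r-1)})$ with $Y^{(m)}(0)=H_i^{(m)}(x)$ for $m<r$. By uniqueness, for $t\ge0$,
$$Y_i(t,x)=H_i(\varphi_t(x)),\qquad Y_i(\cdot,\varphi_t(x))=Y_i(\cdot+t,x).$$
Since $|Y_i(t,x)|\le Ce^{C|t|}$, for small $\delta$ we may define
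$$T_{i\ell}(x)=\int_0^\infty e^{-\nu}\,b_{i\ell}^\top Y_i(-\delta\tau_{i\ell}\nu,x)\,d\nu .$$
Then $T_{i\ell}(\varphi_t(x))$ is the convolution of $b_{i\ell}^\top Y_i(\cdot,x)$ with the impulse response of the lag. This proves (a).

*Step 2: expansion.* Put $a_i=(\delta^m\Delta_i^m)_{m<r}$. Taylor's formula and Grönwall's inequality give
$$\Big|Y_i(t,x)-Y_i(t,\hat x)-\sum_{m<r}\frac{t^m}{m!}\Delta_i^m\Big|\le C|t|^re^{C|t|}\sum_{m<r}|\Delta_i^m| .$$
Since $\int_0^\infty e^{-\nu}\nu^m\,d\nu=m!$ and $\delta^r|\Delta_i^m|\le\delta|a_i|$ for $m<r$, we obtain
$$|\Delta T_i-\mathcal V_ia_i|\le C\delta|a_i|, \tag{5}$$
where $(\mathcal V_i\omega)_\ell=b_{i\ell}^\top\sum_{m<r}(-\tau_{i\ell})^m\omega^m$ for $\omega=(\omega^m)_{m<r}$.

*Step 3: generic lags.* We use the o-minimal structure of globally subanalytic sets [van den Dries and Miller, 1996]. In this structure:

- definable maps do not raise dimension;
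- $\dim(\overline{\mathcal P}\setminus\mathcal P)<\dim\mathcal P$ for every nonempty definable $\mathcal P$;
- a definable set fibred over a base of dimension $d$, with fibres of dimension at most $d'$, has dimension at most $d+d'$;
- a definable set of less than full dimension is null.

Let $\mathcal B\supset\Omega$ be a closed ball of integer radius centred at the origin. Define
$$\mathcal P=\{(\delta,a_i/|a_i|):x,\hat x\in\mathcal B,\ 0<\delta\le1,\ a_i\ne0\},\qquad \mathcal Q=\{\omega:(0,\omega)\in\overline{\mathcal P}\}.$$
Then $\dim\mathcal P\le2n+1$ and $\{0\}\times\mathcal Q\subset\overline{\mathcal P}\setminus\mathcal P$. So $\mathcal Q$ is a compact definable set of unit vectors with $\dim\mathcal Q\le2n$.

For fixed $\omega\neq0$, the equation $(\mathcal V_i\omega)_\ell=0$ is a nontrivial polynomial equation in $(\tau_{i\ell},b_{i\ell})$. Its solution set has dimension at most $p_i$. Therefore the set of $(\omega,(\tau_{i\ell},b_{i\ell})_\ell)$ with $\omega\in\mathcal Q$ and $\mathcal V_i\omega=0$ has dimension at most
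$$2n+(2n+1)p_i<(2n+1)(p_i+1).$$
Its projection to the parameter space is consequently null. We exclude the union of these null sets over all $i$, $r$ and $\mathcal B$.

For the remaining parameters, $|\mathcal V_i\omega|\ge3c$ on $\mathcal Q$ for some $c>0$. By compactness, $|\mathcal V_ia_i|\ge2c|a_i|$ for all $x,\hat x\in\mathcal B$ once $\delta$ is small. With (5), for small $\delta$,
$$c|a_i|\le|\Delta T_i|\le C|a_i| . \tag{6}$$
This gives (b) and the Lipschitz property.

*Step 4: proof of (c).* Differentiate $y_i=h_i(x_i,u_i)$ $m$ times, using $\dot x_i=f_i(x_i,u_i)$. This expresses $H_i^{(m)}$ as an analytic function of $x_i$, of the $H_j^{(l)}$ with $j\in\mathcal N_i$ and $l<m$, and of the $H_j^{(m)}$ with $j\in\mathcal N_i$ and $j<i$. That function is Lipschitz on bounded sets. Multiplying by $\delta^m$ gives
$$|a_i|\le C\Big(|x_i-\hat x_i|+\sum_{j\in\mathcal N_i,\,j<i}|a_j|+\delta\sum_{j\in\mathcal N_i}|a_j|\Big),$$
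and (c) follows from (6). $\square$

### 3.3 Local Storage Functions

Fix $(\tau,b)$ as in Lemma 1 and write $T=(T_1,\dots,T_N)$. The error $\zeta-T(x)$ decays along the closed loop. However, it depends on every $x_i$, so it cannot enter the storage function of a single subsystem. The key step is to replace it by quantities that each subsystem can evaluate alone.

Put $\epsilon=\delta^{1/N}$ and $w_i=\epsilon^i$. Then
$$w_i\le\epsilon w_j\quad(j<i),\qquad \delta w_i\le\epsilon w_j\quad(\text{all }i,j). \tag{7}$$
For $x\in\Omega$, define $e_j=w_j(\zeta_j-T_j(x))$ and $e=(e_1,\dots,e_N)$. Define also
$$G_i(x)=\big(x_i,T_i(x),(T_j(x))_{j\in\mathcal N_i}\big),\qquad \mathcal G_i=G_i(\Omega).$$
Equip the space of $\chi_i$ with the Hilbert norm
$$\|\chi_i\|^2=\epsilon^{-1}w_i^2|x_i|^2+w_i^2|\zeta_i|^2+\epsilon\sum_{j\in\mathcal N_i}w_j^2|\zeta_j|^2 ,$$
and let $d_i(\chi_i)$ be the distance to $\mathcal G_i$. Since $G_i(x)\in\mathcal G_i$,
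$$d_i(\chi_i)^2\le|e_i|^2+\epsilon\sum_{j\in\mathcal N_i}|e_j|^2\le|e|^2 . \tag{8}$$

**Lemma 2.** *For all sufficiently small $\delta$, there are $C^1$ functions $E_i(\chi_i)$ with $d_i^2\le E_i\le2d_i^2$ such that*
$$\sum_i(\dot E_i+E_i)\le-|e|^2\qquad\text{for all }x\in\Omega\text{ and all }\zeta .$$

**Proof.** Fix $i$, and write $\chi=\chi_i$ and $d=d_i$. Gradients refer to the inner product $\langle\cdot,\cdot\rangle$ of $\|\cdot\|$.

*Step 1: smoothing.* Following [Lasry and Lions, 1986], let
$$E_i(\chi)=\max_{\chi'}\big[d(\chi')^2-(1+\epsilon^{-1})\|\chi-\chi'\|^2\big].$$
Since $d$ is 1-Lipschitz, $d^2\le E_i\le(1+\epsilon)d^2$.

The function $d(\chi')^2-\|\chi'\|^2=\min_{g\in\mathcal G_i}(\|g\|^2-2\langle\chi',g\rangle)$ is concave. So the maximand is strongly concave, its maximiser $\chi'$ is unique, and $E_i$ is $C^1$. The optimality condition reads
$$\nabla E_i(\chi)=2(1+\epsilon^{-1})(\chi'-\chi)=2(\chi'-\bar g),$$
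where $\bar g$ is a convex combination of points of $\mathcal G_i$ nearest to $\chi'$. Hence
$$(1+\epsilon^{-1})\|\chi'-\chi\|\le d(\chi')\le d(\chi)+\|\chi'-\chi\| .$$
For each nearest point $g$, it follows that
$$\|\chi'-\chi\|\le\epsilon d(\chi),\qquad \|\chi-g\|\le(1+2\epsilon)d(\chi). \tag{9}$$

Write such a point as $g=G_i(\hat x)$ with $\hat x\in\Omega$. Let $\dot g$ be the right derivative of $G_i(\varphi_t(\hat x))$ at $t=0$. This curve stays in $\mathcal G_i$, so $\langle\chi'-g,\dot g\rangle\le0$. Therefore
$$\dot E_i\le\sup\,2\langle\chi'-g,\ \dot\chi-\dot g\rangle, \tag{10}$$
with the supremum taken over these $\hat x$.

*Step 2: locating $\hat x$.* Put
$$\hat e_j=w_j(\zeta_j-T_j(\hat x)),\qquad \eta=w_i(x_i-\hat x_i),\qquad \rho=\epsilon^{-1}|\eta|+\sum_{j\in\mathcal N_i}|\hat e_j| .$$
By the Cauchy–Schwarz inequality, (8) and (9),
$$|\hat e_i|^2+\frac{\epsilon}{N}\rho^2\le\|\chi-g\|^2\le|e_i|^2+C\epsilon|e|^2 .$$
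Lemma 1(c) and (7) give
$$|\hat e_i-e_i|\le C\Big(|\eta|+\epsilon\sum_{j\in\mathcal N_i}|\hat e_j-e_j|\Big)\le C\epsilon(\rho+|e|).$$
Since $|e_i|^2-|\hat e_i|^2\le2|e_i||\hat e_i-e_i|$, these two estimates yield $\rho^2\le C|e|(\rho+|e|)$. Thus $\rho\le C|e|$, and
$$|\eta|+|\hat e_i-e_i|\le C\epsilon|e|,\qquad |\hat e_j|\le C|e|\quad(j\in\mathcal N_i). \tag{11}$$
Let $\Delta_j=w_j(H_j(x)-H_j(\hat x))$. By Lemma 1(b), $|\Delta_j|\le C|\hat e_j-e_j|$, so
$$|\Delta_i|\le C\epsilon|e|,\qquad |\Delta_j|\le C|e|\quad(j\in\mathcal N_i). \tag{12}$$

*Step 3: differentiation.* By Lemma 1(a), the $\zeta_j$-block of $\delta(\dot\chi-\dot g)$ is $w_j^{-1}\Lambda_j(B_j\Delta_j-\hat e_j)$. By (7), (11) and (12), its $x_i$-block, multiplied by $w_i$, has norm at most
$$C\Big(\delta|\eta|+\epsilon\sum_{j\in\mathcal N_i}|\Delta_j|\Big)\le C\epsilon|e| .$$
Let $v$ and $v'$ be the vectors with $\zeta_i$-blocks $e_i/w_i$ and $-\Lambda_ie_i/w_i$, respectively, and all other blocks zero. Estimates (8), (9), (11) and (12) show that
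$$\|\chi'-g-v\|\le C\sqrt\epsilon\,|e|,\qquad \|\delta(\dot\chi-\dot g)-v'\|\le C\sqrt\epsilon\,|e| .$$
Moreover, $\|v\|+\|v'\|\le C|e|$ and $\langle v,v'\rangle\le-\lambda|e_i|^2$, where $\lambda=\min_{i,\ell}1/\tau_{i\ell}$. Hence (10) gives
$$\delta\dot E_i\le-2\lambda|e_i|^2+C\sqrt\epsilon\,|e|^2 .$$
Summing over $i$, we get $\sum_i\dot E_i\le-(\lambda/\delta)|e|^2$ for small $\delta$. By (8), $\sum_iE_i\le2N|e|^2$. The claim follows once $\lambda/\delta\ge2N+1$. $\square$

From now on, $\delta$ is fixed so that Lemmas 1 and 2 hold.

We need the following converse Lyapunov theorem. It is the case with no jumps of the converse theorem for hybrid systems in [Cai et al., 2008]. Let $\tilde F$ be a continuous vector field on a Euclidean space, and let $\mathcal G'\subset\mathcal G$ be compact sets. Suppose that $\mathcal G'$ is Lyapunov stable and globally attractive for the constrained system $\dot\chi=\tilde F(\chi)$, $\chi\in\mathcal G$. Then there is a smooth $W\ge0$ on the whole space that vanishes exactly on $\mathcal G'$ and satisfies $\nabla W^\top\tilde F\le-W$ on $\mathcal G$.

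**Lemma 3.** *Let $\Omega'$ be compact and forward invariant, with $\mathcal A\subset\Omega'\subset\Omega$. There are radially unbounded $C^1$ functions $S_i(\chi_i)\ge0$, vanishing exactly on $G_i(\Omega')$, such that $\sum_i(\dot S_i+S_i)\le0$ for all $x\in\Omega$ and all $\zeta$.*

**Proof.** By Lemma 1(b) and Lipschitz extension, there are globally Lipschitz maps $D_j$ with $H_j=D_j\circ T_j$ on $\Omega$. Substitute $y_j=D_j(\zeta_j)$ into the equations for $x_i$ and $z_i$. This gives an autonomous, locally Lipschitz vector field $\tilde F_i$ in the variable $\chi_i$ alone. Its solutions starting in $\mathcal G_i$ are the curves $G_i(\varphi_t(x))$, $x\in\Omega$.

The compact set $G_i(\Omega')$ is forward invariant and attracts $\mathcal G_i$ uniformly. It is therefore Lyapunov stable relative to $\mathcal G_i$: uniform attraction controls large times, and continuous dependence controls the remaining bounded interval. Let $W_i$ be the function given by the converse theorem, multiplied by a smooth, nonnegative, compactly supported cut-off equal to one near $\mathcal G_i$.

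The function $\dot W_i+W_i$ is globally Lipschitz in $\zeta$, uniformly in $x\in\Omega$. It is nonpositive at $\zeta=T(x)$. So $\dot W_i\le-W_i+L|e|$ for some constant $L>0$, and
$$\tfrac{d}{dt}W_i^2\le-W_i^2+L^2|e|^2 .$$
By Lemma 2, the functions $S_i=W_i^2+NL^2E_i$ have the stated properties. $\square$

### 3.4 Converse Theorems

**Theorem 1.** *Let Assumptions 1 and 2 hold. For almost every $(\tau,b)$ and all sufficiently small $\delta$, there are radially unbounded $C^1$ functions $S_i(x_i,z_i)\ge0$, vanishing exactly on $G_i(\mathcal A)$, with the following properties.*

*(i) The sum $V=\sum_iS_i$ vanishes exactly on $\{(x,T(x)):x\in\mathcal A\}$. It satisfies $\dot V\le-V$ for all $x\in\Omega$ and all $\zeta$.*

*(ii) For every $R>0$, there are supply rates $\Xi_i$, with filter states $z_i$ and readouts $\sigma_i$, such that each $\Sigma_i$ is strictly $\Xi_i$-dissipative on $K_i$ with storage function $S_i$, and*
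$$\sum_i\sigma_i(z_i,u_i,y_i)\le0\qquad\text{whenever }|(\zeta,y)|\le R\text{ and }u_i=(y_j)_{j\in\mathcal N_i}. \tag{13}$$
*For a feedback pair one can take $\Xi_2=-\Xi_1\circ\Gamma$, and no bound $R$ is needed.*

*(iii) Let $K^0\supset\mathcal A$ be compact, with forward orbit contained in $\operatorname{int}K$. Then the $S_i$ can be chosen so that some sublevel set of $V$ has an $x$-projection that contains $K^0$ and lies in $\operatorname{int}K$.*

**Proof.** (i) Apply Lemma 3 with $\Omega'=\mathcal A$. Only the zero set of $V$ remains to be identified. It clearly contains the graph of $T$ over $\mathcal A$.

Conversely, suppose $V(x,\zeta)=0$. For each $i$, we have $\chi_i=G_i(\hat x^i)$ with $\hat x^i\in\mathcal A$. Consider the curves $G_i(\varphi_t(\hat x^i))$, $t\in\mathbb R$. In each curve where it appears, $\zeta_j(t)$ solves the Lipschitz equation
$$\delta\dot\zeta_j=\Lambda_j(B_jD_j(\zeta_j)-\zeta_j)$$
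with the same value at $t=0$. These copies therefore agree for all $t$.

Put $y_j(t)=D_j(\zeta_j(t))$, and let $x_i(t)$ be the $i$th component of $\varphi_t(\hat x^i)$. These signals satisfy (3). Since $K$ is a product set containing $\mathcal A$, the closed-loop solution $x(t)$ stays in $K$ for all $t\in\mathbb R$. Uniform attraction then forces it to lie in $\mathcal A$. Finally, $\zeta(t)$ and $T(x(t))$ are bounded solutions on $\mathbb R$ of the same stable linear equation (4), so they coincide.

(ii) Let $\mathcal D_i(x_i,z_i,u_i,y_i)$ be $S_i$ plus the left-hand side of (2) for $\Sigma_i$ and $S_i$, with $y_i$ treated as a free variable. For $\mu>0$, define the continuous function
$$\sigma_i(z_i,u_i,y_i)=\max_{x_i\in K_i}\big[\mathcal D_i(x_i,z_i,u_i,y_i)-\mu|y_i-h_i(x_i,u_i)|\big].$$
Then (2) holds on $K_i$ by construction.

Let $x\in K$ and $|(\zeta,y)|\le R$. Assumption 1 and induction on $i$ give
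$$|y-H(x)|\le L_R\sum_i|y_i-h_i(x_i,u_i)|$$
for some constant $L_R$. The sum $\sum_i\mathcal D_i$ is Lipschitz in $y$ on bounded sets. At $y=H(x)$ it equals $\dot V+V\le0$. Hence, for some $\mu_R$,
$$\sum_i\mathcal D_i\le\mu_R\sum_i|y_i-h_i(x_i,u_i)| .$$
Because $K$ is a product, maximising over $x\in K$ proves (13) for every $\mu\ge\mu_R$.

For a feedback pair, both readouts have access to all of $(\zeta,y)$. We may thus take $\mu$ to be a sufficiently large continuous function of $(\zeta,y)$. Then $\sigma_2\le-\sigma_1$ everywhere, and $\sigma_2$ can be replaced by $-\sigma_1$.

(iii) Let $S_i'$ be given by Lemma 3, with $\Omega'$ the forward orbit of $K^0$. This orbit is compact. There is $c'>0$ such that $S_i'\ge c'$ whenever $x_i\notin\operatorname{int}K_i$. Let $c=\max_{x\in K^0}V(x,T(x))$, and replace $S_i$ by $S_i+\kappa S_i'$ with $\kappa c'>c$.

This leaves the zero sets unchanged, as well as the values of $V$ on the graph of $T$ over $K^0$. It also preserves $\dot V\le-V$, so the proof of (ii) still applies. The sublevel set $\{V\le c\}$ has the required property. $\square$

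For two systems and an equilibrium, we obtain a necessary and sufficient condition.

**Theorem 2.** *Let $\Sigma_1\|\Sigma_2$ satisfy Assumption 1, with $f_i(0,0)=0$ and $h_i(0,0)=0$. The following are equivalent.*

*(i) The origin of $\Sigma_1\|\Sigma_2$ is asymptotically stable.*

*(ii) There are compact neighbourhoods $K_i$ of the origins and a supply rate $\Xi$ of order $4n+2$, with filter (4), such that $\Sigma_1$ is strictly $\Xi$-dissipative on $K_1$ and $\Sigma_2$ is strictly $(-\Xi\circ\Gamma)$-dissipative on $K_2$, with positive definite and radially unbounded storage functions $S_1$ and $S_2$.*

*If (i) holds, then (ii) holds for any such neighbourhoods with $K=K_1\times K_2$ in the domain of attraction, for almost every $(\tau,b)$ and all sufficiently small $\delta$.*

*Moreover, the origin is globally asymptotically stable if and only if, for every compact $K^0\subset\mathbb R^n$, (ii) can be satisfied so that some sublevel set of $S_1+S_2$ has an $x$-projection containing $K^0$ and contained in $\operatorname{int}K$.*

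**Proof.** If (i) holds, apply Theorem 1 with $\mathcal A=\{0\}$. Lemma 1(a) gives $T(0)=0$, so each $S_i$ is positive definite. Under global asymptotic stability, enlarge $K^0$ to contain the origin, choose $K$ to contain its forward orbit in the interior, and use Theorem 1(iii).

If (ii) holds, run both filters from the same initial state and add the dissipation inequalities. The supply rates cancel, so $V=S_1+S_2$ satisfies $\dot V\le-V$ while $x\in K$. This gives (i). A sublevel set whose projection lies in $\operatorname{int}K$ is compact and forward invariant, and $V\to0$ along solutions in it. Its projection therefore lies in the domain of attraction. $\square$

**Remark 1.** The sets $K_i$ cannot always be replaced by the whole state spaces. Let $\Sigma_1$ be $\dot x_1=-x_1+u_1x_1^2$, $y_1=0$, and let $\Sigma_2$ be $y_2=0$. The loop is globally exponentially stable. With $u_1\equiv1$ and $x_1(0)=2$, however, the state of $\Sigma_1$ escapes in finite time while $\xi$ stays bounded. Thus (2) cannot hold for all $x_1$ with a radially unbounded storage function.

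### 3.5 A Lower Bound on the Order

The next result applies to a much weaker kind of certificate. The filter may be unstable, the inequalities are local and non-strict, and the storage functions need only be continuous.

**Theorem 3.** *For every $m\ge2$, there are strictly proper single-input single-output LTI systems $\Sigma_1$ and $\Sigma_2$, each with $m$ states, such that $\Sigma_1\|\Sigma_2$ is exponentially stable and the following holds.*

*Let $\Xi$ be a supply rate of order $k$, and let $S_1,S_2$ be continuous. Suppose that, in a neighbourhood of the origin:*

- *the function $V=S_1(x_1,z)+S_2(x_2,z)$ satisfies $V(0,0)=0$, and $V>0$ for $x\ne0$;*
- *along all trajectories of $\Sigma_1$, respectively $\Sigma_2$, together with the filter,*
$$S_1\big|_{t_0}^{t_1}\le\int_{t_0}^{t_1}\sigma(z,u_1,y_1)\,dt,\qquad S_2\big|_{t_0}^{t_1}\le-\int_{t_0}^{t_1}\sigma(z,y_2,u_2)\,dt . \tag{14}$$

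*Then $k\ge m-1$.*

**Proof.** Let $s_\ell=1+\mathrm j\ell$ for integers $|\ell|\le m-1$. Let $b(s)$ be the monic polynomial whose roots are the $s_\ell$ with $m-\ell$ even. Let $c(s)$ be the monic polynomial whose roots are the remaining $s_\ell$. These polynomials are real and coprime, of degrees $m-1$ and $m$. Hence there are a polynomial $d$ with $\deg d<m$ and a monic polynomial $a$ of degree $m$ such that
$$ac-bd=(s+1)^{2m}.$$
This identity shows that $(a,b)$ and $(c,d)$ are coprime pairs. Let $\Sigma_1$ and $\Sigma_2$ be minimal realisations of $b/a$ and $d/c$. The closed-loop characteristic polynomial is $(s+1)^{2m}$.

Split $\{0,\dots,m-1\}$ into the set $L_1$ where $m-\ell$ is even and the set $L_2$ where it is odd. For $\ell\in L_1$, the point $s_\ell$ is a zero of $\Sigma_1$. For $\ell\in L_2$, it is a pole of $\Sigma_2$. So if $u$ is the real part of a combination of the $e^{s_\ell t}$ with $\ell\in L_i$, then $\Sigma_i$ has a trajectory that drives the filter with $(u,0)$. Its state is linear in the coefficients and is $O(e^t)$ as $t\to-\infty$.

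Suppose $k\le m-2$, and put $\gamma_\ell=\prod_{\ell'\ne\ell}(\ell^2-\ell'^2)^{-1}$, with $\ell,\ell'\in\{0,\dots,m-1\}$. These divided-difference weights are negative on $L_1$ and positive on $L_2$. They annihilate polynomials in $\ell^2$ of degree at most $m-2$. For every such polynomial $p$, therefore,
$$\sum_{\ell\in L_1}|\gamma_\ell|\,p(\ell^2)=\sum_{\ell\in L_2}|\gamma_\ell|\,p(\ell^2). \tag{15}$$

Let $B_u$ be the first column of $B$, and define the polynomial vector
$$P(s)=\begin{bmatrix}\operatorname{adj}(sI-A)B_u\\ \det(sI-A)\end{bmatrix},$$
of degree $k$. For $\beta\in\mathbb C^m\cong\mathbb R^{2m}$, the signal
$$\begin{bmatrix}z(t)\\u(t)\end{bmatrix}=M_i(t)\beta:=\operatorname{Re}\sum_{\ell\in L_i}|\gamma_\ell|^{1/2}\beta_\ell P(s_\ell)e^{s_\ell t}$$
solves the filter equation with $y=0$. It thus belongs to a trajectory of $\Sigma_i$ with its filter. The real matrices $M_i(t)$ satisfy
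$$M_i(t)M_i(t)^\top=e^{2t}\sum_{\ell\in L_i}|\gamma_\ell|\operatorname{Re}\big(P(s_\ell)P(s_\ell)^*\big).$$
The entries of $\operatorname{Re}(P(s_\ell)P(s_\ell)^*)$ are polynomials in $\ell^2$ of degree at most $k$. By (15), the two Gram matrices are equal. Hence $M_1(t)=M_2(t)O(t)$ for some orthogonal matrix $O(t)$.

Let $\beta$ be uniformly distributed on a small sphere centred at the origin. Use the coefficients $\beta$ for $\Sigma_1$ and $O(0)\beta$ for $\Sigma_2$. At every time, the two trajectories give $(z,u)$ the same distribution. At $t=0$ they give it the same value. Add the inequalities (14) on $[t_0,0]$ and take expectations. The supply terms cancel, and letting $t_0\to-\infty$ gives
$$\mathbb E\,V(x(0),z(0))\le V(0,0)=0 .$$

Since $k<m$, the polynomial $\det(sI-A)$ is nonzero at one of $s_0,\dots,s_{m-1}$. By equality of the Gram matrices, $u(0)=y_2(0)$ is then a nonzero linear function of $\beta$. Thus $x_2(0)\neq0$ almost surely, so $\mathbb E\,V(x(0),z(0))>0$. This is a contradiction. $\square$

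For even $n\ge4$, Theorems 2 and 3 place the worst-case order of an LTI filter between $n/2-1$ and $4n+2$.

## 4. Specialisation of the Main Results

### 4.1 Real Parametric Uncertainty

Let $\Sigma_i(\theta_i)$, $i=1,2$, depend on constant parameters in compact sets $\Theta_i\subset\mathbb R^{q_i}$, and put $q=q_1+q_2$. Suppose that $f_i$ and $h_i$ are analytic in all their arguments and vanish at $(x_i,u_i)=0$. Suppose also that $h_1$ does not depend on $u_1$.

**Corollary 1.** *Let $K_1,K_2$ be compact neighbourhoods of the origins. Suppose that, for every $(\theta_1,\theta_2)$, the origin of $\Sigma_1(\theta_1)\|\Sigma_2(\theta_2)$ is asymptotically stable and attracts $K_1\times K_2$. Then there is a single supply rate $\Xi$ of order $4(n+q)+2$ such that every $\Sigma_1(\theta_1)$ is strictly $\Xi$-dissipative on $K_1$ and every $\Sigma_2(\theta_2)$ is strictly $(-\Xi\circ\Gamma)$-dissipative on $K_2$, with positive definite storage functions.*

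**Proof.** Append the states $\theta_i$ with $\dot\theta_i=0$. Use the sets $K_i\times\Theta_i$ and $\mathcal A=\{0\}\times\Theta_1\times\Theta_2$.

To check uniform attraction, fix a parameter value and an arbitrarily small sublevel set of a Lyapunov function for it. For all nearby parameters, this set is forward invariant and is reached from $K_1\times K_2$ within a common time. Compactness of $\Theta_1\times\Theta_2$ gives Assumption 2.

Now apply Theorem 1, and note that $T=0$ on $\mathcal A$. $\square$

### 4.2 Polynomial Systems

For polynomial models, the lags can be chosen in advance, up to the common speed $1/\delta$.

**Corollary 2.** *Let the entries of $(\tau,b)$ be algebraically independent over $\mathbb Q$. Then $(\tau,b)$ is admissible in Theorems 1 and 2 for all systems of the given dimensions that satisfy their hypotheses and have polynomial $f_i,h_i$ with rational coefficients.*

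**Proof.** Each exceptional set in Step 3 of Lemma 1 is now semialgebraic over $\mathbb Q$ and has empty interior. It therefore lies in the zero set of a nonzero polynomial with rational coefficients. $\square$

### 4.3 Networks

Inequality (13) is a coupling condition on the supply rates alone, in the spirit of the network tests in [Arcak et al., 2016] and the two-system test in [Khong et al., 2025]. Theorem 1 shows that, with general readouts, a test of this form is always feasible under Assumptions 1 and 2, on any graph. This includes analytic networks without algebraic loops that have a compact global attractor, periodic, chaotic or otherwise; $K$ may then be any compact product set containing the attractor. For $N>2$, we do not claim that the supply rates split into neutral terms on individual edges.

## 5. Relations with Integral Quadratic Constraint and Observer Theory

Integrating (2) gives $\int_0^t\xi(t')\,dt'\ge-S(x(0),z(0))$ for as long as $x$ stays in $K$. For a quadratic readout, this is a hard IQC with a rational multiplier. Khong et al. [2025] observe that the dissipativity and IQC approaches remain distinct when both systems are nonlinear. Under Assumption 1, Theorem 2 shows that dissipativity loses nothing as a test of asymptotic stability. However that property was established, a hard certificate with a stable rational filter exists on compact product sets in the domain of attraction. By Example 1, the quadratic form of the readout has to be given up.

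The lags (4) form a Kazantzis–Kravaris/Luenberger observer, and Lemma 1 combines several ideas from that literature and from real geometry.

- The Noetherian argument in Step 1 is the ascending chain argument of [Gauthier and Kupka, 2001].
- The Lipschitz extension and high-gain expansion follow [Andrieu and Praly, 2006].
- That $2n+1$ generic real poles give injectivity for backward distinguishable systems is shown in [Brivadis et al., 2023]. A related count for analytic systems appears in [Sontag, 2002].
- Lipschitz inverses are obtained in [Andrieu, 2014] under an infinitesimal observability condition.
- Counting limit secant directions is the standard route to bi-Lipschitz embeddings of semialgebraic sets; see [Birbrair et al., 2021].

Lemma 1 needs no observability, and its constants are uniform in $\delta$, which is what Lemma 2 requires.

An observer does not by itself give a certificate. The relation $\zeta=T(x)$ is preserved only in closed loop, whereas each dissipation inequality must hold for every input and without reference to the other states. Lemma 2 closes this gap.

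## 6. An Example

Consider two systems with two decoupled channels each. The first channel is the pair of Example 1. The second consists of minimal realisations of
$$\frac{s-1}{(s+3)^2}\quad\text{in }\Sigma_1,\qquad -\frac{7s+17}{s^2-2s+2}\quad\text{in }\Sigma_2 .$$
This is the pair of Theorem 3 for $m=2$, since
$$(s+3)^2(s^2-2s+2)+(s-1)(7s+17)=(s+1)^4 .$$
The loop is polynomial with $n=5$. It is globally asymptotically stable, but not exponentially stable.

Setting the first channel to zero and applying Theorem 3 shows that no continuous static supply rate certifies it. Setting the second channel to zero and applying Example 1 shows that no quadratic supply rate with a Hurwitz filter, of any order, gives a strict certificate. Nevertheless, by Theorem 2, a supply rate with 22 lags certifies attraction of any prescribed compact set.

## 7. Conclusion

For real-analytic feedback pairs without an algebraic loop, strict dissipativity with a supply rate of order $4n+2$ is necessary and sufficient for asymptotic stability. The order is independent of the nonlinearities and of the stability margin, and it is optimal up to a constant factor among LTI filters. On compact product sets, the same construction covers networks, attractors and real parametric uncertainty.

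The best constant between $1/2$ and $4$ remains unknown. We also do not know whether an order bound in terms of $n$ holds for smooth systems that are not analytic, or whether nonlinear filters can do better than linear growth.

## References

Andrieu, V. (2014). Convergence speed of nonlinear Luenberger observers. *SIAM J. Control Optim.*, 52(5):2831–2856.

Andrieu, V. and Praly, L. (2006). On the existence of a Kazantzis–Kravaris/Luenberger observer. *SIAM J. Control Optim.*, 45(2):432–456.

Arcak, M., Meissen, C., and Packard, A. (2016). *Networks of Dissipative Systems*. Springer.

Birbrair, L., Fernandes, A., and Jelonek, Z. (2021). On the extension of bi-Lipschitz mappings. *Selecta Math.*, 27.

Brivadis, L., Andrieu, V., Bernard, P., and Serres, U. (2023). Further remarks on KKL observers. *Syst. Control Lett.*, 172:105429.

Cai, C., Teel, A. R., and Goebel, R. (2008). Smooth Lyapunov functions for hybrid systems, Part II: (Pre)asymptotically stable compact sets. *IEEE Trans. Autom. Contr.*, 53(3):734–748.

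Chellaboina, V., Haddad, W. M., and Kamath, A. (2005). Dynamic dissipativity theory for stability of nonlinear feedback dynamical systems. In *Proc. 44th IEEE Conf. Decision and Control*, pages 4748–4753.

Gauthier, J.-P. and Kupka, I. (2001). *Deterministic Observation Theory and Applications*. Cambridge University Press.

Hill, D. and Moylan, P. (1976). The stability of nonlinear dissipative systems. *IEEE Trans. Autom. Contr.*, 21(5):708–711.

Iwasaki, T. and Hara, S. (1998). Well-posedness of feedback systems: Insights into exact robustness analysis and approximate computations. *IEEE Trans. Autom. Contr.*, 43(5):619–630.

Jokić, A. and Nakić, I. (2019). On structured Lyapunov functions and dissipativity in interconnected LTI systems. arXiv:1905.05854.

Khong, S. Z., Chen, C., and Lanzon, A. (2025). Feedback stability analysis via dissipativity with dynamic supply rates. *Automatica*. arXiv:2209.08322.

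Khong, S. Z. and Kao, C.-Y. (2021). Converse theorems for integral quadratic constraints. *IEEE Trans. Autom. Contr.*, 66(8):3695–3701.

Khong, S. Z. and van der Schaft, A. (2018). On the converse of the passivity and small-gain theorems for input-output maps. *Automatica*, 97:58–63.

Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55:257–266.

Megretski, A. and Rantzer, A. (1997). System analysis via integral quadratic constraints. *IEEE Trans. Autom. Contr.*, 42(6):819–830.

Repášová, M. and van Waarde, H. J. (2026). A generalized stability theorem for interconnections of dissipative behaviors. arXiv:2609.15765.

Scherer, C. W. (2022). Dissipativity and integral quadratic constraints: Tailored computational robustness tests for complex interconnections. *IEEE Control Systems Magazine*, 42(3):115–139.

Seiler, P. (2015). Stability analysis with dissipation inequalities and integral quadratic constraints. *IEEE Trans. Autom. Contr.*, 60(6):1704–1709.

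Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 12:553–583.

Teel, A. R. (1996). On graphs, conic relations, and input-output stability of nonlinear feedback systems. *IEEE Trans. Autom. Contr.*, 41(5):702–709.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.*, 84(2):497–540.

Willems, J. C. (1972). Dissipative dynamical systems part I: General theory. *Arch. Rational Mech. Anal.*, 45(5):321–351.

Willems, J. C. and Takaba, K. (2007). Dissipativity and stability of interconnections. *Int. J. Robust Nonlinear Control*, 17:563–586.

Willems, J. C. and Trentelman, H. L. (1998). On quadratic differential forms. *SIAM J. Control Optim.*, 36(5):1703–1749.
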